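# Standard Inference in Learn-As-you-GO (LAGO) Trials Is Valid at Almost Every Parameter, Whether or Not the Intervention Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual analysis of a Learn-As-you-GO (LAGO) trial has been justified by assuming that the recommended packages converge to a fixed design that identifies all effects. This article removes that assumption. It covers every adaptation rule that can be written in terms of the center means with arithmetic, exponentials, optimization and logical conditions. The rule may be discontinuous and unknown to the analyst. For a generalized linear model with correctly specified mean and variance, we prove that the absolute coverage error of Wald intervals, integrated over the parameter, is at most a constant times the standard error, plus a normal approximation term. The bound in terms of the standard error is sharp. Outside a finite union of lower-dimensional surfaces, vanishing standard errors alone imply asymptotic validity, even after data-driven selection. We also show that stages can replace variation between centers: with a strictly convex cost and interior recommendations, $p$ stages generically identify $p$ components. Finally, we exhibit a LAGO trial whose coverage tends to 95% while the ratio of mean standard error to standard deviation tends to zero, a pattern reported without explanation in earlier simulations.

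## 1. Introduction

Investigators who test a multi-component intervention often want to revise it after seeing early outcomes. A LAGO trial does so in $K$ stages. After each stage a regression is fitted to all outcomes so far, and the next centers are offered the cheapest package predicted to reach an outcome goal (Nevo, Lok and Spiegelman, 2021; Spiegelman et al., 2026). Bing, Spiegelman, Nevo and Lok (2023), henceforth BSNL, showed for continuous outcomes that such a trial can be analyzed as if its design had been fixed. They require the recommendations to converge in probability to constants, and the limiting design to vary enough to identify all effects.

These conditions describe a trial poorly when its first stage is only weakly informative. In one scenario simulated by BSNL, the central 95% range of the true mean outcome under the stage 2 recommendation is 0.51 to 0.81. The mean standard error of one effect is 54% of its empirical standard deviation. Coverage is nevertheless 95.4%, and the authors state that they have no explanation.

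Their conditions are a form of the stability condition of Lai and Wei (1982), which remains the standard route to Wald inference under adaptation (Praharaj and Khamaru, 2025). Without it, Wald intervals can fail, and much work replaces them by other procedures (Zhang, Janson and Murphy, 2020; Khamaru et al., 2021; Chen and Andrews, 2023).

Three earlier lines of work are closest to this article.

- Woodroofe (1989) and Woodroofe and Coad (1997) used Stein's identity to expand the coverage *averaged over a smooth prior*. We use the same device. In such averages, undercoverage and overcoverage cancel, so they give no guarantee at any individual parameter.
- Locally asymptotically quadratic experiments are, under regularity conditions, mixed normal at almost every parameter (Jeganathan, 1982; Le Cam and Yang, 2000). That theory needs a nonrandom normalization under which the information has a nonsingular limit, and it gives no finite-sample bound.
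- Du, Nair and Janson (2025) showed that posterior and Wald intervals agree without stability. From a two-arm example, they suggested that the frequentist failure is local.

This article has three aims:

1. to bound the *absolute* coverage error for a broad class of rules, with no assumption on convergence, rank or rates, and to confine the failures to a lower-dimensional set (Theorems 1 and 2);
2. to find how many stages LAGO needs when the first stage has almost no variation (Theorem 3);
3. to account for the pattern in the simulations of BSNL (Proposition 2).

Sections 2 and 3 give the setting and the estimator. Section 4 states the main results and outlines their proofs. Sections 5 and 6 treat tests, confidence sets and bands. Section 7 concerns the number of stages, Section 8 gives the example, and Section 9 discusses limitations. Complete proofs are in the Appendix.

## 2. Setting, notation, and assumptions

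There are $N$ centers, numbered in order of enrollment and divided into $K$ stages. Center $j$ has $n_j\ge n\ge2$ patients, characteristics $z_j$ and package $a_j\in\mathbb R^p$. Its outcomes are $Y_{ij}$, with mean $\bar Y_j$. The regressor $\phi_j=(1,a_j^T,z_j^T)^T\in\mathbb R^d$ stays in a fixed bounded set. The parameter $\beta=(\beta_0,\beta_1^T,\beta_2^T)^T$ lies in a bounded open box $B$. The numbers $N$ and $d$ are fixed. The link is $g$, and $h=g^{-1}$.

Call a subset of $\mathbb R^m$ *tame* if it can be defined by a finite formula using real constants, $+$, $\times$, $\exp$, $=$, $<$, logical connectives and quantifiers over real variables. A function is tame if its graph is. Compositions, derivatives, limits, matrix inverses, matrix square roots and sets of minimizers of tame functions are tame, since each is defined by such a formula.

Wilkie (1996) proved that these sets form an o-minimal structure. We use three consequences of cell decomposition (van den Dries, 1998, Chapters 3, 4 and 7).

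- **(T1)** For a tame real function $F(t;y)$, with $t$ scalar, there is $\kappa<\infty$ with the following property. For every $y$, the domain of $F(\cdot\,;y)$ splits into at most $\kappa$ points and intervals, on each of which the function is monotone.
- **(T2)** A tame function on an open set is $C^1$ on a tame open subset of full Lebesgue measure.
- **(T3)** For a tame subset of $\mathbb R^m$, the following are equivalent: it has empty interior; it has measure zero; it is a finite union of $C^1$ manifolds of dimension less than $m$. We call such a set *thin*.

**Assumption 1.** The function $h$ is tame and $C^2$ on $\mathbb R$, with $h'>0$. The variance function $v$ is tame, positive and $C^1$ on the range of $h$. Given the outcomes of earlier centers, the outcomes of center $j$ are i.i.d., with mean $\mu_j=h(\phi_j^T\beta)$, variance $\sigma^2v(\mu_j)$, and $E\exp\{(Y_{ij}-\mu_j)^2/M_0\}\le2$. Here $\sigma>0$ and $M_0$ are fixed and may be unknown.

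The shape of the error distribution may depend on the package and on the past. Binary outcomes are included, with $v(\mu)=\mu(1-\mu)$.

**Assumption 2.** There are tame functions $F_j$ such that $\phi_j=F_j(\bar Y_1,\dots,\bar Y_{j-1};\omega)$. The finite-dimensional vector $\omega$ holds the design constants, including $n_1,\dots,n_N$.

**Remark 1.** The LAGO rule solves

$$
\min_{x\in\mathcal X} C(x)\quad\text{subject to}\quad (1,x^T,z^T)\beta\ge g(\theta),\tag{1}
$$

with the interim estimate in place of $\beta$. Here $\mathcal X$ is a box, $C$ is the cost and $\theta$ is the goal. The rule is tame for polynomial costs, for identity, log and logit links, and for $v(\mu)=1$, $\mu$ or $\mu(1-\mu)$, with ties broken lexicographically. It remains tame if one adds fallback formulas, rounding to a fixed finite grid, tame maps from recommended to delivered packages, or a finite decision tree that overrides the recommendation.

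## 3. Estimating $\beta$ and the optimal intervention package

Let $\hat\beta$ minimize over $\beta'\in\mathbb R^d$ the quasi-deviance

$$
\sum_{j}n_j\int_{\bar Y_j}^{h(\phi_j^T\beta')}\frac{m-\bar Y_j}{v(m)}\,dm .\tag{2}
$$

Write $\hat\mu_j=h(\phi_j^T\hat\beta)$, $\hat h_j'=h'(\phi_j^T\hat\beta)$ and $\hat v_j=v(\hat\mu_j)$. The sandwich variance is $\hat S=\hat J^{-1}\hat\Lambda\hat J^{-1}$, where

$$
\hat J=\sum_j n_j\frac{(\hat h_j')^2}{\hat v_j}\phi_j\phi_j^T,\qquad
\hat\Lambda=\sum_j\frac{(\hat h_j')^2}{\hat v_j^2}\,\phi_j\phi_j^T\sum_i(Y_{ij}-\hat\mu_j)^2 .
$$

For $v=1$ this gives the estimating equations and variance estimator of BSNL. The optimal package $x^{opt}$ solves (1), and it is estimated by substituting $\hat\beta$.

Let $c=c(\bar Y_1,\dots,\bar Y_N;\omega)\ne0$ be a tame contrast. It may be fixed, or chosen from the data, as when it describes the final recommended package. The Wald statistics are

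$$
T=\frac{c^T(\hat\beta-\beta)}{(c^T\hat Sc)^{1/2}},\qquad Q=(\hat\beta-\beta)^T\hat S^{-1}(\hat\beta-\beta),
$$

and are set to $\infty$ when undefined. We measure the precision achieved by the trial by

$$
R=\lambda_{\min}\Big(\sum_jn_j\phi_j\phi_j^T\Big)^{-1/2}\in(0,\infty].
$$

With high probability, $R$ is within constant factors of the largest standard error of a unit contrast.

By the *Gaussian case* we mean the identity link with $v=1$, normal errors and known $\sigma$, with $\hat S$ replaced by $\sigma^2(\sum_jn_j\phi_j\phi_j^T)^{-1}$. All results below also hold in that case.

## 4. Finite-sample and asymptotic properties of $\hat\beta$

Let $\mathcal E$ be an event defined by a tame condition on $(\bar Y_1,\dots,\bar Y_N,\omega)$. It may be the whole sample space, or a selection event such as the choice of a particular component. Define

$$
D(\beta;\mathcal E)=\sup_t\big|P_\beta(T\le t,\mathcal E)-\Phi(t)P_\beta(\mathcal E)\big|
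+\sup_t\big|P_\beta(Q\le t,\mathcal E)-P(\chi_d^2\le t)P_\beta(\mathcal E)\big| .
$$

**Theorem 1 (Integrated coverage error).** *Under Assumptions 1 and 2, there is a constant $M$ such that, for all $s>0$, all $n\ge2$ and all $\omega$,*

$$
\int_B D\big(\beta;\ \mathcal E\cap\{R\le s\}\big)\,d\beta\ \le\ M\Big(s+\frac{\log n}{\sqrt n}\Big).
$$

*The constant depends on the error distributions only through $\sigma$, $v$ and $M_0$. In the Gaussian case the bound is $Ms$.*

Thus the parameters at which the error exceeds $\eta$ have volume at most $M(s+n^{-1/2}\log n)/\eta$. Since $M$ does not depend on $\omega$, the bound is uniform over sample sizes, initial packages, costs and thresholds. It also holds when $\omega$ is drawn at random before the trial, from any distribution not depending on $\beta$. This covers randomized rules and unrecorded stakeholder preferences.

A sequence of trials is *tame* if $\omega=\omega(n)$ is the restriction to the integers of a tame function. For example, sample sizes may be polynomials in $n$, and the variation between centers may shrink like any power of $n$.

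**Theorem 2 (Asymptotic normality outside a thin set).** *Under Assumptions 1 and 2, for every tame sequence of trials, tame contrast and tame event $\mathcal E$, there is a thin set $B_0\subset B$ with the following property. If $\beta\notin B_0$ and $P_\beta(\mathcal E,\,R>s)\to0$ for every $s>0$, then $D(\beta;\mathcal E)\to0$. In particular, outside a thin set,*

$$
R\xrightarrow{P}0\quad\text{implies}\quad T\xrightarrow{D}N(0,1)\ \text{ and }\ Q\xrightarrow{D}\chi_d^2 .
$$

The packages need not converge. The eigenvalues of the information matrix may grow at different, random rates.

To outline the proofs, take the Gaussian case with $R\le s$. Let $V$ be the information matrix and $A=V^{-1}c/(c^TV^{-1}c)^{1/2}$. Let $\Psi_t$ be the bounded solution of $z\Psi_t(z)-\Psi_t'(z)=1\{z\le t\}-\Phi(t)$. The adaptation rule does not appear in the score, so differentiating the likelihood gives

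$$
P_\beta(T\le t)-\Phi(t)=\operatorname{div}_\beta E_\beta\{A\,\Psi_t(T)\}.\tag{3}
$$

The coverage error is therefore the divergence of a vector field of length $O(s)$. Integrating (3) against a smooth prior recovers the leading term in Woodroofe's averages.

The additional step is to hold the standardized errors fixed and rerun the whole trial as $\beta$ moves along a line. By (T1), $T$ and the entries of $A$ then change direction a bounded number of times. The field in (3) consequently has total variation $O(s)$, which bounds the integral of its absolute divergence. For Theorem 2, the same representation has a tame limit as $n\to\infty$. The limiting error is continuous outside a thin set and zero almost everywhere. Appendix B gives the details for general links and errors.

Neither the rate nor the exceptional set can be improved in general, and some restriction on the rule is needed.

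**Proposition 1.** *Take the Gaussian case with $\sigma=1$, $B=(-1,1)^2$, $c=(1,1)^T$ and three centers of size $n$. Let $a_1=0$, $a_2=1$ and $a_3=1\{\sqrt n\,\bar Y_2\in\mathcal Y\}$, so that $R\asymp n^{-1/2}$. Put $q=\Phi^{-1}(0.975)$.*

*(a) For the tame rule $\mathcal Y=(-\infty,q]$, the 95% interval undercovers by a fixed amount throughout the strip $-n^{-1/2}\le\beta_0+\beta_1\le0$.*

*(b) For some periodic set $\mathcal Y$, it undercovers by a fixed amount on a fixed fraction of $B$, for all large $n$.*

## 5. Hypothesis testing

The Wald test of a simple hypothesis has its nominal asymptotic level at every $\beta\notin B_0$ for which $R\xrightarrow{P}0$. Tame stopping rules are also covered: apply the theorems to the data through stage $k$, with $\mathcal E$ the event of stopping at stage $k$, and sum over $k$.

The hypothesis $\beta_1=0$ is itself thin and may lie in $B_0$. The theorems therefore give no guarantee for its Wald test. In a controlled trial, the two-sample test of BSNL remains available for that hypothesis, under their conditions.

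## 6. Confidence sets and confidence bands

For given characteristics $z$, put $c_x=(1,x^T,z^T)^T$. The confidence set of BSNL for the optimal package is

$$
CS=\big\{x:\ |c_x^T\hat\beta-g(\theta)|\le q\,(c_x^T\hat Sc_x)^{1/2}\big\}.
$$

Their bands for the mean outcome are $h\{c_x^T\hat\beta\pm(\chi^2_{d,0.95}\,c_x^T\hat Sc_x)^{1/2}\}$. Let $n_+=\sum_jn_j$.

**Corollary 1.** *Under Assumptions 1 and 2, consider a tame sequence of trials and a tame cost. Outside a thin set of parameters, the following hold.*

*(a) If $R\xrightarrow{P}0$, the bands have asymptotic simultaneous coverage at least 0.95.*

*(b) If $R=o_P(n_+^{-1/4})$, and (1) has a unique solution at which the constraint binds, then $P_\beta(x^{opt}\in CS)\to0.95$.*

## 7. The number of stages when there is almost no variation

It remains to ask whether LAGO makes $R$ small. Consider a controlled trial with $p\ge2$ components, no center characteristics, and $n$ patients per center. Assume that the control condition misses the goal, so that $\Delta=g(\theta)-\beta_0>0$.

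Stage 1 has a control center, with package $0$, and treated centers with packages

$$
x_1+n^{-1/2}\xi_j,\qquad x_1\ne0,\quad\sum_j\xi_j=0,\quad W=\sum_j\xi_j\xi_j^T\ \text{nonsingular}.\tag{4}
$$

Stage 1 then measures the effect of $x_1$ precisely, but its information for separating the components stays bounded. This parallels the weak-instrument asymptotics of Staiger and Stock (1997). In each stage $k\ge2$, all treated centers receive the same package $X_k$.

Let $\mathcal O\subset\mathcal X$ be an open convex set on which the cost is $C^1$ and strictly convex, with nonzero gradient. Let $\mathcal K\subset\mathcal O$ be compact. Let $\mathcal I_n$ be the event that, for $k=2,\dots,p$, the package $X_k$ lies in $\mathcal K$ and solves (1) at the estimate from the first $k-1$ stages.

**Theorem 3 (Stages in place of variation).** *Let Assumption 1 and (4) hold.*

*(a) If $K<p$, then $R\ge(\operatorname{tr}W)^{-1/2}$, whatever rule chooses the $X_k$.*

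*(b) If $K\ge p$, then for each $\beta$ with $\Delta>0$ and for Lebesgue-almost every $W$,*

$$
R\,1_{\mathcal I_n}=O_P(n^{-1/2})\qquad\text{and}\qquad(\hat\beta-\beta)1_{\mathcal I_n}=O_P(n^{-1/2}).
$$

The reason is that, with probability one in the limit, each of the first $p-1$ recommendations misses the goal. The fitted model is asymptotically exact on the span of the packages already tried. A package that misses must therefore point in a new direction. Appendix C gives the proof.

The event $\mathcal I_n$ excludes recommendations on the boundary, where greedy rules are known to become trapped (Lai and Robbins, 1982). Suppose that the cost is continuous, that (1) is followed whenever feasible, and that $x^{opt}$ is unique and interior to $\mathcal K$. Then $\liminf_nP(\mathcal I_n)\to1$ as $\lambda_{\min}(W)\to\infty$. Indeed, by Lemma B.2 every interim estimate is within $O_P\{\lambda_{\min}(W)^{-1/2}\}$ of $\beta$, and the solution of (1) is continuous at $\beta$.

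When the rule and $\mathcal I_n$ are tame, Theorem 2 with $\mathcal E=\mathcal I_n$ shows that standard inference is valid on $\mathcal I_n$ for almost every $(\beta,W)$.

## 8. Illustrative example: correct coverage with small mean standard errors

Take the Gaussian case of Section 7 with $\sigma=1$, $p=K=2$ and $x_1=(1,1)^T$. Let $\mathcal X=[0,2]^2$ and $C(x)=|x|^2$. Stage 2 has one center, which receives the solution of (1), or $x_1$ if there is none. Let $c=(0,1,-1)^T$, so that $c^T\beta$ is the difference between the component effects, and let $SE$ be its standard error.

**Proposition 2.** *If $\beta_0<\theta<\beta_0+\beta_1^Tx_1$, then $X_2$ does not converge in probability to a constant, and*

$$
\frac{E(SE)}{SD(c^T\hat\beta)}=O(n^{-1/4}\log n).
$$

*For all such $\beta$ outside a thin set, the coverage of the 95% Wald interval nevertheless tends to 0.95.*

Occasionally the stage 2 package is nearly proportional to the stage 1 package. The components are then nearly confounded, and both the estimation error and its standard error are large. These rare trials dominate the standard deviation and contribute much less to the mean standard error. The ratio of the two is therefore not a valid check on the variance estimator.

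The first simulation of BSNL also has two components, two stages, a control arm, and a single initial package with unplanned variation. It differs in its link, costs and covariate, and we have not reproduced its numerical values.

## 9. Discussion

For tame rules, Wald inference does not require convergence of the design. Once the standard errors vanish, it can fail asymptotically only on a thin set. The results do not use the LAGO rule in particular, so they apply to any multistage design satisfying Assumptions 1 and 2.

There are four limitations. First, the exceptional set can contain points of scientific interest, such as null effects and ties, and Proposition 1 shows that the guarantee cannot be made uniform. Second, the working variance must be correct up to a constant, whereas BSNL allow it to depend on center characteristics in an unmodeled way. Third, the rule may use the outcomes only through the center means. Fourth, the constant in Theorem 1 depends on the number of centers and the complexity of the rule, and is not explicit. Fully sequential designs are therefore not covered.

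## Appendix A. Overview

Appendix B proves Theorems 1 and 2 and Corollary 1. Appendix C proves Theorem 3, and Appendix D proves the two propositions. The letter $M$ denotes a constant that may change from line to line. In Appendix B it does not depend on $\beta$, $\omega$, $n$, $s$ or $t$.

## Appendix B. Proofs of Theorem 1 and Theorem 2

### B.1. Reduction to a normal model

Put $\eta_j=\phi_j^T\beta$. Choose a compact interval that contains a neighborhood of the closure of all possible values of $\eta_j$. On it let $\tau=\sigma\sqrt{v\circ h}/h'$, and extend $\tau$ continuously by constants. Then $\tau$ is tame, Lipschitz, and bounded away from $0$ and $\infty$.

Let $U_j=g(\bar Y_j)$, with $U_j=0$ if $\bar Y_j$ is outside the range of $h$. Define

$$
w_j=\frac{n_j}{\tau(U_j)^2},\qquad V=\sum_jw_j\phi_j\phi_j^T,\qquad\beta^\circ=V^{-1}\sum_jw_j\phi_jU_j,\qquad Z=A^TV(\beta^\circ-\beta).
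$$

We use two choices of $A$. The choice $A=V^{-1}c/(c^TV^{-1}c)^{1/2}$ gives a scalar $Z_T$, and $A=V^{-1/2}$ gives a vector $Z_Q$. In both cases $A^TVA=I$ and $\|A\|\le MR$. Set $Z=0$ when $R=\infty$.

The matrix with rows $\sqrt{w_j}\,\phi_j^TA$ has orthonormal columns. Hence, for any numbers $y_j$,

$$
\Big|A^T\sum_j\phi_jy_j\Big|^2\le\sum_j\frac{y_j^2}{w_j},\qquad\text{and in particular}\qquad|Z|^2\le\sum_jw_j(U_j-\eta_j)^2 .\tag{B.1}
$$

Let $P^\circ_\beta$ be the law of the trial run with the same rule, but with

$$
U_j=\eta_j+\tau(\eta_j)\,\varepsilon_j/\sqrt{n_j},\qquad\bar Y_j=h(U_j),\qquad\varepsilon\sim N(0,I_N).\tag{B.2}
$$

Under (B.2), all the quantities just defined are tame functions of $(\beta,\varepsilon,\omega)$, and $|Z|\le M|\varepsilon|$. In the Gaussian case, $P^\circ_\beta$ is the true law of the means, $T=Z_T$ and $Q=|Z_Q|^2$ on $\{R<\infty\}$.

**Lemma B.1.** *For any tame family of sets $H\subset\mathbb R^N$, uniformly over the family,*

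$$|P_\beta(\bar Y\in H)-P^\circ_\beta(\bar Y\in H)|\le Mn^{-1/2}\log n.$$

*Proof.* Given the past, the Berry–Esseen theorem puts $\sqrt{n_j}(\bar Y_j-\mu_j)/\{\sigma^2v(\mu_j)\}^{1/2}$ within Kolmogorov distance $Mn^{-1/2}$ of $N(0,1)$. Under (B.2), the same quantity equals $\varepsilon_j+O(n^{-1/2}\log n)$ on the event $\varepsilon_j^2\le2\log n$, whose complement has probability at most $2/n$. The two conditional laws of $\bar Y_j$ are thus within Kolmogorov distance $Mn^{-1/2}\log n$.

Consider the hybrid trial in which the first $j$ centers follow $P_\beta$ and the others follow (B.2). To compare hybrids $j-1$ and $j$, condition on the first $j-1$ centers and on $\varepsilon_{j+1},\dots,\varepsilon_N$. The values of $\bar Y_j$ that lead to $\bar Y\in H$ form a member of a tame family of subsets of $\mathbb R$. By (T1), this set is a union of a bounded number of points and intervals. The two hybrid probabilities therefore differ by at most $Mn^{-1/2}\log n$. Sum over $j$. ∎

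**Lemma B.2.** *Let $L\ge1$ with $L/\sqrt n$ sufficiently small. Suppose that $R<\infty$ and $\sqrt{n_j}|\bar Y_j-\mu_j|\le L$ for all $j$. Then (2) has a minimizer, and every minimizer satisfies*

$$
\sqrt{n_j}\,|U_j-\phi_j^T\hat\beta|\le ML,\qquad\sum_jw_j'\phi_j(U_j-\phi_j^T\hat\beta)=0,\tag{B.3}
$$

*for weights $w_j'=w_j\{1+O(L/\sqrt n)\}$. Also $|\hat\beta-\beta|\le MLR$. If in addition $|n_j^{-1}\sum_i(Y_{ij}-\mu_j)^2-\sigma^2v(\mu_j)|\le L/\sqrt n$ for all $j$, then for every contrast*

$$
|T-Z_T|+\big|\sqrt Q-|Z_Q|\big|\le ML^2/\sqrt n.\tag{B.4}
$$

*Proof.* The $j$th term of (2) is nonnegative and increases as $\phi_j^T\beta'$ moves away from $U_j$. It is comparable to $n_j(\phi_j^T\beta'-U_j)^2$ while that distance is at most 1. At the true $\beta$, (2) is at most $ML^2$. So the first bound in (B.3) holds on the corresponding sublevel set, which is compact because $R<\infty$. A minimizer thus exists.

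Set the gradient to zero, and apply the Mean Value Theorem to $h(U_j)-h(\phi_j^T\hat\beta)$. This gives the equation in (B.3), with $w_j'=n_j\hat h_j'h'(\tilde\eta_j)/(\sigma^2\hat v_j)$ for an intermediate point $\tilde\eta_j$. It follows that

$$
V(\beta^\circ-\hat\beta)=\sum_j(w_j-w_j')\phi_j(U_j-\phi_j^T\hat\beta).
$$

By (B.1), $|V^{1/2}(\beta^\circ-\hat\beta)|\le ML^2/\sqrt n$ and $|Z_Q|\le ML$. Hence $|\hat\beta-\beta|\le MLR$.

Under the additional condition, the coefficients of $\phi_j\phi_j^T$ in $\hat J/\sigma^2$ and in $\hat\Lambda/\sigma^4$ are both $w_j\{1+O(L/\sqrt n)\}$. Therefore $V^{1/2}\hat SV^{1/2}=I+O(L/\sqrt n)$, however ill-conditioned $V$ is. This proves (B.4). ∎

Take $L$ to be a large multiple of $\sqrt{\log n}$. The sub-Gaussian and Bernstein inequalities show that both conditions on the outcomes hold with probability at least $1-M/n$.

Write $\mathcal E_s=\mathcal E\cap\{R\le s\}$. Let $D^\circ$ be defined like $D$, with $P_\beta^\circ$, $Z_T$ and $|Z_Q|^2$ in place of $P_\beta$, $T$ and $Q$. The normal and $\chi_d$ distribution functions are Lipschitz, so the two lemmas give

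$$
D(\beta;\mathcal E_s)\le D^\circ(\beta;\mathcal E_s)+Mn^{-1/2}\log n.\tag{B.5}
$$

Small values of $n$ are absorbed into $M$.

### B.2. Proof of Theorem 1

By (B.5), it suffices to show

$$
\int_BD^\circ(\beta;\mathcal E_s)\,d\beta\le M(s+n^{-1/2}),\tag{B.6}
$$

without the last term in the Gaussian case. All expectations in this subsection refer to (B.2).

*Step 1: Stein equations.* Let $H_t=\{z\le t\}$ for $Z_T$, and $H_t=\{|z|^2\le t\}$ with $t>0$ for $Z_Q$. Let $\gamma$ be the standard normal law in the corresponding dimension. We claim that there are functions $\Psi_t$, bounded and Lipschitz uniformly in $t$, such that outside a Lebesgue-null set

$$
z^T\Psi_t(z)-\operatorname{div}\Psi_t(z)=1_{H_t}(z)-\gamma(H_t).\tag{B.7}
$$

For half-lines this is Lemma 2.3 of Chen, Goldstein and Shao (2011), which bounds both the solution and its derivative by 1.

For balls, let $f_d$ and $G_d$ be the $\chi_d^2$ density and distribution function. Put $\Psi_t(z)=z\,\psi(|z|^2)$, where

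$$
\psi(r)=-\frac1{2rf_d(r)}\int_0^r\big[1\{u\le t\}-G_d(t)\big]f_d(u)\,du .
$$

Then $(r-d)\psi-2r\psi'=1\{r\le t\}-G_d(t)$, which is (B.7). The integral is at most $\min\{G_d(r),1-G_d(r)\}$ in absolute value. Hence $(1+r)|\psi(r)|\le M$, and the differential equation gives $r|\psi'(r)|\le M$. So $\Psi_t$ and its derivative $\psi I+2\psi'zz^T$ are bounded. As $\Psi_t$ is continuous, the claim follows.

*Step 2: the error is a divergence.* The density of $(U_1,\dots,U_N)$ is a product of normal densities. In it, $\phi_j$ depends on $U_1,\dots,U_{j-1}$ and not on $\beta$. The score is therefore

$$
\sum_j\phi_j\Big\{\frac{n_j(U_j-\eta_j)}{\tau(\eta_j)^2}+\frac{\tau'(\eta_j)}{\tau(\eta_j)}(\varepsilon_j^2-1)\Big\}
=V(\beta^\circ-\beta)+\sum_j\phi_jr_j .
$$

Since $\tau^{-2}$ is Lipschitz, $|r_j|\le M(1+\varepsilon_j^2)$. In the Gaussian case $r_j=0$.

Define the vector field $\Pi_t(\beta)=E_\beta\{1_{\mathcal E_s}A\Psi_t(Z)\}$. For fixed data, the integrand depends on $\beta$ only through $Z$, and $\partial Z/\partial\beta=-A^TV$. Since $A^TVA=I$, the divergence of the integrand in $\beta$ is $-1_{\mathcal E_s}(\operatorname{div}\Psi_t)(Z)$.

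For fixed data in $\mathcal E_s$, the map $\beta\mapsto Z$ is affine and onto. By Fubini's theorem, for almost every $\beta$ and all rational $t$, the variable $Z$ almost surely avoids, on $\mathcal E_s$, the null set where $\Psi_t$ is not differentiable or (B.7) fails. For fixed $\omega$, the integrand is bounded and Lipschitz in $\beta$. The density and its gradient have an integrable envelope, because the $\eta_j$ are bounded. We may thus differentiate under the integral to get

$$
\operatorname{div}\Pi_t(\beta)=E_\beta\big[1_{\mathcal E_s}\{Z^T\Psi_t(Z)-\operatorname{div}\Psi_t(Z)\}\big]
+E_\beta\Big[1_{\mathcal E_s}\Psi_t(Z)^TA^T\sum_j\phi_jr_j\Big].
$$

By (B.1), the last term is at most $Mn^{-1/2}$ in absolute value. By (B.7), for almost every $\beta$ and all rational $t$,

$$
\big|P^\circ_\beta(Z\in H_t,\mathcal E_s)-\gamma(H_t)P^\circ_\beta(\mathcal E_s)\big|\le|\operatorname{div}\Pi_t(\beta)|+Mn^{-1/2}.\tag{B.8}
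$$

*Step 3: the field has small variation.* Now use (B.2) to regard $\bar A=1_{\mathcal E_s}A$ and $\bar Z=1_{\mathcal E_s}Z$ as tame functions of $(\beta,\varepsilon,\omega,s)$. They satisfy $\|\bar A\|\le Ms$ and $|\bar Z|\le M|\varepsilon|$. Also $\Pi_t(\beta)=E\{\bar A\Psi_t(\bar Z)\}$, where the law of $\varepsilon$ does not depend on $\beta$.

Fix a coordinate $\beta_i$. By (T1), each entry of $\bar A$ and $\bar Z$ has at most $\kappa$ monotone pieces as a function of $\beta_i$. The number $\kappa$ does not depend on the other coordinates, or on $\varepsilon$, $\omega$ or $s$. The total variations in $\beta_i$, including jumps, are therefore at most $M\kappa s$ and $M\kappa|\varepsilon|$ respectively.

Let $\nabla_\delta$ denote the difference quotient in $\beta_i$ with step $\delta>0$, set to zero when the shifted point leaves $B$. By Step 1,

$$
\sup_t|\nabla_\delta\Pi_t|\le M\,E\big\{\|\nabla_\delta\bar A\|+s|\nabla_\delta\bar Z|\big\}.
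$$

The integral of the absolute difference quotient of a function of one variable is at most its total variation. So the right side has integral at most $M\kappa s$ over $B$, for every $\delta$. Fatou's lemma, as $\delta\downarrow0$, gives

$$
\int_B\sup_{t\in\mathbb Q}\Big|\frac{\partial\Pi_t}{\partial\beta_i}\Big|\,d\beta\le M\kappa s .
$$

Sum over $i$ and use (B.8). By right-continuity, rational $t$ suffice in the definition of $D^\circ$. This proves (B.6). ∎

### B.3. Proof of Theorem 2

Under (B.2) with $\omega=\omega(n)$, the quantities $1_{\mathcal E}$, $\min(R,1)$ and $Z$ are tame in $(\beta,\varepsilon,n)$ and bounded in $n$. By (T1) they are eventually monotone in $n$, entry by entry. They therefore have pointwise limits $e_\infty$, $R_\infty$ and $Z_\infty$, which are tame in $(\beta,\varepsilon)$. Put $e_*=e_\infty1\{R_\infty=0\}$.

By (T2), $e_*$ and both versions of $Z_\infty$ are continuous outside a relatively closed thin set $\Gamma\subset B\times\mathbb R^N$. Define

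$$
B_0=\{\beta:\ \text{the section }\Gamma_\beta\text{ has nonempty interior}\}.
$$

This set is tame. It is null by Fubini's theorem, and hence thin. For $\beta\notin B_0$, the section $\Gamma_\beta$ is null by (T3).

Let $\ell$ be a compactly supported $C^1$ function of $z$ in the scalar case, or of $|z|^2$ in the vector case. Put

$$
m(\beta)=E\Big[e_*\Big\{\ell(Z_\infty)-\int\ell\,d\gamma\Big\}\Big].
$$

By bounded convergence, $m$ is continuous at every $\beta\notin B_0$.

Integration by parts and (B.6) give

$$
\int_B\Big|E\Big[1_{\mathcal E_s}\Big\{\ell(Z)-\int\ell\,d\gamma\Big\}\Big]\Big|\,d\beta\le M_\ell\,(s+n^{-1/2}).
$$

For fixed $s<1$, the indicator $1\{R\le s\}$ converges by (T1). Its limit lies between $1\{R_\infty<s\}$ and $1\{R_\infty\le s\}$. Letting $n\to\infty$ and then $s\downarrow0$ yields $\int_B|m|=0$. By continuity, $m(\beta)=0$ for every $\beta\notin B_0$ and every $\ell$.

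Now let $\beta\notin B_0$ satisfy the condition of the theorem. By Lemma B.1, $P_\beta^\circ(\mathcal E,R>s)\to0$ for every $s>0$. Hence $e_*=e_\infty$ almost surely, and $1_{\mathcal E_s}\to e_*$ almost surely. If $P(e_*=1)=0$, then $D^\circ(\beta;\mathcal E_s)\to0$ trivially. Otherwise, $m(\beta)=0$ for all $\ell$ says that, given $e_*=1$, the limits of $Z_T$ and $|Z_Q|^2$ are $N(0,1)$ and $\chi^2_d$. Pólya's theorem then gives $D^\circ(\beta;\mathcal E_s)\to0$. Finally, (B.5) and $P_\beta(\mathcal E,R>s)\to0$ give $D(\beta;\mathcal E)\to0$. ∎

### B.4. Proof of Corollary 1

Part (a) follows from $Q\xrightarrow{D}\chi_d^2$ and the Cauchy–Schwarz inequality.

For (b), let $c(\beta)=c_{x^{opt}(\beta)}$ where the solution of (1) is unique, and $c(\beta)=(1,0,\dots,0)^T$ elsewhere. This function is tame. By (T2) it is locally Lipschitz outside a thin set. When the constraint binds, $x^{opt}\in CS$ exactly when $|T|\le q$ for the contrast $c(\beta)$.

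Theorem 2 applies to the data-dependent tame contrast $c(\beta^\circ)$. Since $|Z_Q|=O_P(1)$, we have $c(\beta^\circ)-c(\beta)=O_P(R)$. Therefore

$$
|V^{-1/2}\{c(\beta^\circ)-c(\beta)\}|=O_P(R^2),\qquad\text{while}\qquad|V^{-1/2}c(\beta)|\ge(Mn_+)^{-1/2}.
$$

Now $Z_T$ is the inner product of $Z_Q$ with the unit vector along $V^{-1/2}c$. Its values for the two contrasts thus differ by $O_P(R^2\sqrt{n_+})=o_P(1)$. By (B.4), the same holds for $T$. ∎

## Appendix C. Proof of Theorem 3

For (a), choose a unit vector $u$ orthogonal to $x_1,X_2,\dots,X_K$. Then $\sum_jn\{(0,u^T)\phi_j\}^2=u^TWu\le\operatorname{tr}W$, which gives the bound.

For (b), write $b=\beta_1$. We first study a limiting recursion and then show that the trial follows it.

### C.1. The limiting recursion

For $b'\in\mathbb R^p$, let $f(b')$ be the point $x\in\mathcal O$, if one exists, such that

$$
b'^Tx=\Delta\qquad\text{and}\qquad\nabla C(x)=\lambda b'\ \text{ for some }\lambda>0.
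$$

By strict convexity, $f(b')$ is strictly cheaper than every other point of $\mathcal O$ on the hyperplane $b'^Tx=\Delta$, so it is unique. The map $f$ is injective and Borel, since it has the continuous inverse $x\mapsto\Delta\nabla C(x)/\{x^T\nabla C(x)\}$.

Let $\mathcal N=\{b':f(b')\text{ exists and }b^Tf(b')=\Delta\}$. These are the estimates whose recommendation meets the goal exactly.

**Lemma C.1.** *The set $\mathcal N$ is Lebesgue-null in every affine subspace of positive dimension through $b$.*

*Proof.* Suppose that $b'=b+t'u$ and $b''=b+t''u$ lie in $\mathcal N$, with $t',t''>0$. Both $f(b')$ and $f(b'')$ satisfy $b^Tx=\Delta$ and $u^Tx=0$. So each lies on the hyperplane of the other. If they differed, each would be strictly cheaper than the other. Hence they coincide, and $b'=b''$ by injectivity. Each open ray from $b$ thus meets $\mathcal N$ at most once, and polar coordinates give the result. ∎

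Given $b_0\in\mathbb R^p$, define recursively $L_k=\operatorname{span}(x_1,\dots,x_k)$ and

$$
b_k=\mathop{\arg\min}_{b'\in b+L_k^\perp}(b'-b_0)^TW(b'-b_0),\qquad x_{k+1}=f(b_k).
$$

The recursion stops if $f(b_k)$ does not exist.

**Lemma C.2.** *For almost every $(W,b_0)$, those of $x_1,\dots,x_p$ that are defined are linearly independent.*

*Proof.* Put $\iota_k=x_k^T(b_{k-1}-b)$ and $L_0=\{0\}$. Since $b_{k-1}-b\perp L_{k-1}$, it suffices to show that $\iota_k\ne0$ for $k\le p$. Fix $b_0$ with $\iota_1\neq0$, which excludes only a null set.

Let $\Sigma_0=W^{-1}$ be a standard Wishart matrix with $p$ degrees of freedom. Its density is positive on the positive definite matrices. We reveal it one direction at a time, as in Braverman et al. (2020).

Let $u$ be the normalized projection of $x_k$ onto $L_{k-1}^\perp$, and let $\alpha=u^T\Sigma_{k-1}u$. Imposing one more linear constraint gives the usual least squares updates

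$$
b_k=b_{k-1}-\frac{\iota_k}{x_k^Tu}\,\frac{\Sigma_{k-1}u}{\alpha},\qquad
\Sigma_k=\Sigma_{k-1}-\frac{\Sigma_{k-1}uu^T\Sigma_{k-1}}{\alpha}.
$$

Let $k<p$. Assume inductively that $\iota_k\ne0$. Assume also that, given what has been revealed, $\Sigma_{k-1}$ is standard Wishart on $L_{k-1}^\perp$ with $p-k+1$ degrees of freedom. What has been revealed determines $b_{k-1}$, $x_k$ and $u$.

Reveal $\Sigma_{k-1}u=\alpha u+y$, where $y\in L_k^\perp$. The partitioned Wishart theorem (Muirhead, 1982, Theorem 3.2.10) gives two facts. First, $y\mid\alpha\sim N(0,\alpha I)$ on $L_k^\perp$. Second, $\Sigma_k$ is standard Wishart on $L_k^\perp$ with $p-k$ degrees of freedom, independently of $(\alpha,y)$.

Since $\iota_k\ne0$, the vector $b_k$ has a conditional density on $b+L_k^\perp$. By Lemma C.1, $b_k\notin\mathcal N$ almost surely. Thus $\iota_{k+1}=\Delta-b^Tx_{k+1}\ne0$ whenever $x_{k+1}$ exists. This completes the induction. Matrix inversion preserves null sets, and Fubini's theorem finishes the proof. ∎

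### C.2. Convergence to the recursion

Fix $W$ such that Lemma C.2 holds for almost every $b_0$. Let $e_j=\sqrt n(U_j-\eta_j)$. The vector of these errors is tight. Its entries for the treated stage 1 centers converge in law to i.i.d. centered normals with positive variance.

Every subsequence has a further subsequence along which, by Skorokhod's representation, we may take all the $e_j$ to converge almost surely. Put

$$
b_0=b+W^{-1}\sum_j\xi_j\lim e_j .
$$

This is a nondegenerate normal vector, so the conclusion of Lemma C.2 holds almost surely. Fix such a realization, and consider any subsequence on which $\mathcal I_n$ holds. We show by induction that $X_k\to x_k$ for $k\le p$, with $X_1=x_1$.

Suppose that this holds up to some $k<p$, and let $(\hat\beta_0,\hat b)$ be the estimate after stage $k$. By (B.3), the numbers $\rho_j=\sqrt n\,\phi_j^T(\hat\beta-\beta)$ are bounded for all centers enrolled so far. The control center gives $\hat\beta_0\to\beta_0$.

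For the treated stage 1 centers, $\rho_j=\bar\rho+\xi_j^T(\hat b-b)$, where $\bar\rho$ is their average. Since $W$ is nonsingular, $\hat b$ is bounded. The boundedness of $\bar\rho$ and of the later $\rho_j$ gives $X_i^T(\hat b-b)\to0$ for $i\le k$. Every limit point $b_*$ of $\hat b$ thus lies in $b+L_k^\perp$.

Let $u\in L_k^\perp$. Because $x_1,\dots,x_k$ are independent, there are vectors $u_n\to u$ orthogonal to $X_1,\dots,X_k$. Multiplying the equation in (B.3) by $(0,u_n^T)$ leaves only the treated stage 1 centers:

$$
\sum_j\frac{w_j'}{n}\,(u_n^T\xi_j)\{e_j-\bar\rho-\xi_j^T(\hat b-b)\}=0 .
$$

These weights $w_j'/n$ have a common positive limit, and $\sum_j\xi_j=0$. Hence $u^TW(b_0-b_*)=0$. This characterizes $b_k$, so $\hat b\to b_k$.

On $\mathcal I_n$, the package $X_{k+1}$ is an interior solution of (1) at which $\nabla C\ne0$. Therefore $\hat b^TX_{k+1}=g(\theta)-\hat\beta_0$, and $\nabla C(X_{k+1})$ is a positive multiple of $\hat b$. Any limit point $x\in\mathcal K$ satisfies $b_k^Tx=\Delta>0$, so $b_k\neq0$. Also $\nabla C(x)$ is a positive multiple of $b_k$. Thus $x=f(b_k)=x_{k+1}$, and the induction is complete.

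The limiting regressors $(1,0),(1,x_1^T),\dots,(1,x_p^T)$ are linearly independent, so $\sqrt nR$ is bounded along the subsequence. Hence $\sqrt nR\,1_{\mathcal I_n}$ is almost surely bounded in the representation, which proves its tightness. The statement for $\hat\beta$ follows from Lemma B.2. ∎

## Appendix D. Proofs of the propositions

### D.1. Proof of Proposition 1

Here $T=\varepsilon_2$ if $a_3=0$, and $T=(\varepsilon_2+\varepsilon_3)/\sqrt2$ otherwise. With $y=\sqrt n(\beta_0+\beta_1)$, the coverage minus 0.95 equals

$$
e(y)=\int1\{y+u\in\mathcal Y\}\,k(u)\,du,\qquad
k(u)=\big[P(|u+\varepsilon_3|\le q\sqrt2)-1\{|u|\le q\}\big]\Phi'(u).
$$

The function $k$ has integral zero and is positive for $u>q$.

In (a), $e(y)=-\int_{q-y}^\infty k\le-\int_{q+1}^\infty k<0$ for $-1\le y\le0$.

For (b), choose $\lambda>0$ at which the Fourier transform of $k$ is nonzero, and let $\mathcal Y=\{y:\cos\lambda y\ge0\}$. Then $e$ is continuous and periodic, with mean zero and a nonzero first Fourier coefficient. So it is below a negative constant on a periodic set of positive density. The corresponding parameters fill a fraction of $B$ that is bounded away from zero. ∎

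### D.2. Proof of Proposition 2

Let $J$ be the number of treated stage 1 centers, and put $\pi_0=(1,0,0)^T$ and $\pi_1=(1,1,1)^T$. The information matrices after the two stages are

$$
V_1=n\pi_0\pi_0^T+nJ\pi_1\pi_1^T+\operatorname{diag}(0,W),\qquad V=V_1+n\phi\phi^T,\qquad\phi=(1,X_2^T)^T.
$$

Let $t$ be the stage 1 estimate of $c^T\beta$. It is normal with mean $c^T\beta$ and variance $c^TV_1^{-1}c$. This variance decreases in $n$, and it is at least $|c|^4/(c^TV_1c)$, which does not depend on $n$. The density of $t$ is therefore uniformly bounded, and uniformly bounded below on $[-1,1]$.

Let $(\hat\beta_0,\hat b)$ be the stage 1 estimate, and put $\hat\Delta=\theta-\hat\beta_0$ and $\hat m=\hat b^Tx_1$. These two quantities are normal with variance $O(1/n)$. Outside an event of exponentially small probability, $1/M\le\hat\Delta<\hat m\le M$. That event does not affect any bound below.

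Off that event, $x_1$ is feasible, and $X_2=\hat\Delta\,\hat b_+/|\hat b_+|^2$, where $\hat b_+$ is the componentwise positive part. The difference $\zeta$ between the two coordinates of $X_2$ has the sign of $t$, and

$$
|\zeta|=\frac{2\hat\Delta|t|}{\hat m^2+t^2}\ \text{ if }|t|\le\hat m,\qquad|\zeta|=\frac{2\hat\Delta}{\hat m+|t|}\ \text{ otherwise}.
$$

So $|\zeta|\asymp|t|/(1+t^2)$, and $X_2$ has no constant limit in probability.

Write $\phi=(\zeta/2)c+\pi$, where $\pi$ is a bounded linear combination of $\pi_0$ and $\pi_1$. Then $\pi^TV^{-1}\pi\le\pi^TV_1^{-1}\pi\le M/n$ and $\phi^TV^{-1}\phi\le1/n$. Hence

$$
SE\le M\min\{1,(\sqrt n\,|\zeta|)^{-1}\},\qquad\text{so that}\qquad E(SE)\le Mn^{-1/2}\log n .
$$

The coefficient of the stage 2 mean in the final estimate $c^T\hat\beta$ is

$$
n\,c^TV^{-1}\phi=\frac{n\,c^TV_1^{-1}\phi}{1+n\,\phi^TV_1^{-1}\phi}.
$$

Let $M_1$ be a large constant, and suppose $M_1n^{-1/2}\le|t|\le1$. The numerator is then at least $n|t|/M$ in absolute value, and the denominator is at most $Mnt^2$. The conditional variance of $c^T\hat\beta$ given stage 1 is thus at least $1/(Mnt^2)$. Integrating over this range of $t$ gives $\operatorname{Var}(c^T\hat\beta)\ge n^{-1/2}/M$ for large $n$. This proves the bound on the ratio.

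Finally, $\pi_0$, $\pi_1$ and $c$ form a basis, and their standard errors tend to zero in probability. So $R\xrightarrow{P}0$. The sequence of trials is tame, and Theorem 2 gives the coverage. ∎
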